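# Differential Privacy for Increasing Sample Sizes from One Differential Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated learning, sample sizes that grow from round to round save communication and reduce the total Gaussian noise needed for differential privacy. The main theorem of van Dijk et al. (2020) quantifies this by means of a binomial expansion, an explicit remainder estimate, and a separate analysis of two parameter ranges. We give a short, self-contained proof that differentiates the moments of a likelihood ratio with respect to the signal-to-noise ratio. All constants of the privacy guarantee are kept, as is the full range $\sigma\ge1.137$. The theorem as printed omits two hypotheses on which its original proof relies. We state them and show that the theorem is false if either is dropped.

## 1 Introduction

Federated Learning (FL) trains a shared model on data that remain with the clients. To protect its records, a client clips its gradients and adds Gaussian noise to every update it sends. Larger samples per round mean fewer rounds, and hence fewer additions of noise.

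Van Dijk et al. [10] study sampling rates $q_i=q(i+m)^p$. Their main theorem [10, Theorem 4] says that a noise level $\sigma\approx\sqrt{2\ln(1/\delta)/\epsilon}$ gives $(\epsilon,\delta)$-Differential Privacy (DP) while the number $K$ of gradient computations is below a threshold. It also says how $\sigma$ should grow beyond that threshold. Their proof makes the remainder in the moment bound of Abadi et al. [1] explicit, solves a quadratic constraint on the order of the moment, and follows three power sums of the $q_i$ through both ranges of $K$.

**Challenge.** We want a proof that needs no remainder estimate and still reaches the stated constants. Quoting the standard closed-form bound of Mironov et al. [8] does not suffice: it requires $\sigma\ge4$, and its constant is too large.

Our approach treats $t=1/\sigma^2$ as a time variable. The derivative in $t$ of each relevant moment already carries the factor $q_i^2$, and the rest of the derivative is at most a small multiple of the moment itself. One integration then bounds the moment. Related work is discussed in Appendix A. Our contributions are:

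**A moment bound without a remainder:** Lemma 1 handles real orders and both directions of the privacy loss. It uses integration by parts, Minkowski's inequality and convexity.

**One argument for both ranges of $K$:** Because the order need not be an integer, we can always take it to be $2\ln(1/\delta)/\epsilon$. The main theorem (Theorem 2) then follows from an estimate of the single sum $\sum_i q_i^2$. Appendices B.1–B.3 contain the whole proof and quote no result on privacy.

**The missing hypotheses:** Each round must be a sampled Gaussian mechanism (Section 2), and we require $\epsilon\le2\ln(1/\delta)$. The proof in [10] relies on both. It models a round by the corresponding Gaussian mixture, and it certifies $\delta=e^{-\lambda\epsilon/2}$ for a positive integer $\lambda$. Counterexamples to the statement without these hypotheses are in Appendices A and B.4.

## 2 Asynchronous distributed SGD

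Fix a client, a clipping constant $C$, and public sampling rates $q_1,\dots,q_T\in[0,1]$. For a data set of size $N$, the expected sample size in round $i$ is $Nq_i$. We write

$$K=N\sum_{i=1}^Tq_i,\qquad Q=\sum_{i=1}^Tq_i^2 .$$

> **Algorithm 1** (client, round $i=1,\dots,T$)
>
> 1. Form a sample $J$ by including each record independently with probability $q_i$.
> 2. Compute an update $U_i(J)$.
> 3. Send $U_i(J)+\mathcal N(0,C^2\sigma^2\mathbf I)$ to the server.

The function $U_i$ may depend on the *history*, which consists of the messages sent and the global models received so far. For every history we require

$$\|U_i(J\cup\{\xi\})-U_i(J)\|\le C\quad\text{for all }J,\xi. \tag{1}$$

For example, (1) holds for a sum of clipped gradients evaluated at a model determined by the history. Step sizes and delays are arbitrary. Received models depend on the client's data only through its earlier messages.

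This is the mechanism analysed in [10, Appendix D]. The pseudocode in [10] differs from it, as explained in Appendix A.

## 3 Differential privacy

Two data sets are *adjacent* if one arises from the other by adding a record.

**Definition 1.** A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if
$$\Pr[\mathcal M(d)\in S]\le e^\epsilon\Pr[\mathcal M(d')\in S]+\delta$$
for all adjacent $d,d'$ and all events $S$.

Our first theorem applies to arbitrary sample size sequences. Proofs are in Appendix B.

**Theorem 1.** *Let $\sigma\ge1.137$ and $\epsilon>0$. Let $\lambda\in[1,\sigma^2]$ be real, with $\lambda q_i\le\sigma^2/100$ for all $i$. Then Algorithm 1 is $(\epsilon,\delta)$-DP for*
$$\delta=\exp\Big(0.77\,\frac{\lambda(\lambda+1)Q}{\sigma^2}-\lambda\epsilon-1\Big).$$

Applying it to polynomially increasing sample sizes gives the main theorem.

**Theorem 2.** *Let $q_i=q(i+m)^p$ with $q>0$ and $m,p\ge0$. Let $\sigma\ge1.137$ and $0<\epsilon\le2\ln(1/\delta)$. Let $r_0$ be the value $r_0(\sigma)$ of [10], or any other number with $0<r_0\le\min\{1/2,\sigma/100\}$. Put $\gamma=m/T$, $c=(\sqrt3-1)/2$, and*

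$$K^-=\frac{\big(c\epsilon(1+2p)\big)^{\frac{1+p}{1+2p}}}{1+p}\,q^{-\frac1{1+2p}}N,\qquad K^+=(1+\gamma)^{\frac{(3+4p)(1+p)}{1+2p}}K^-,$$

$$K^*=\frac{(r_0/\sigma)^{\frac{1+p}{p}}}{1+p}(1+\gamma)^{1+p}q^{-\frac1p}N,\qquad b=\sqrt{\frac{2\ln(1/\delta)}{\epsilon\,(1-r_0/\sigma)}}.$$

**(a) Privacy.** *Suppose $K\le K^*$, which for $p=0$ is read as $q\le r_0/\sigma$. Algorithm 1 is $(\epsilon,\delta)$-DP in each of the following cases:*

$$\begin{aligned}
&\text{Case 1:}&&K\le K^-\ \text{ and }\ \sigma\ge\sigma_1:=b\,(1+\gamma)^{2+3p};\\
&\text{Case 2:}&&K\ge K^+\ \text{ and }\ \sigma\ge\sigma_2:=1.21\,(K/K^+)^{\frac{1+2p}{2+2p}}\,\sigma_1 .
\end{aligned}$$

**(b) Aggregated noise.** *At $K=K^+$ we have $\sigma_2=1.21\,\sigma_1$. For bounded $p$ and $\gamma$, up to factors $1+O((m+1)/T)$,*

$$\sqrt T\sigma_1\approx b\Big(\frac{(1+p)K}{qN}\Big)^{\frac1{2+2p}},\qquad \sqrt T\sigma_2\approx\frac{1.21\,bK}{N\sqrt{c\epsilon}}\cdot\frac{1+p}{\sqrt{1+2p}}.$$

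**(c) Transition.** *Fix $K,q,N,\epsilon$. Suppose that $K=K^-$ for the exponent $p^-$ with $T^-\ge3$ rounds, and that $K=K^+$ for the exponent $p^+$ with $T^+$ rounds. Then $K\le K^-$ exactly when $p\le p^-$, and*

$$0\le p^+-p^-\le(1+p^+)(1+2p^+)(3+4p^+)\,\frac{\ln(1+m/T^+)}{\ln T^--1}.$$

The thresholds and noise bounds in (a) are those of [10, Theorem 4]. Parts (b) and (c) make its closing assertions precise, including $p^+-p^-=O(m/T)$. The first exponent in (b) is printed there as $1/(1+2p)$, but the calculation in [10, Appendix D.3] also gives $1/(2+2p)$.

The condition on $\epsilon$ is mild: for $\delta=10^{-5}$ it allows every $\epsilon\le23$. If it fails, the theorem can still be applied with the smaller value $e^{-\epsilon/2}$ in place of $\delta$.

**Parameter selection.** The iterative computation of $r_0(\sigma)$ in [10] is no longer needed, since any $r_0$ in the stated interval works. For a given sequence, one may also compute $Q$ and minimize the quadratic in Theorem 1 over the admissible $\lambda$.

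## 4 Conclusion

For sampled Gaussian updates and $\epsilon\le2\ln(1/\delta)$, the main theorem of [10] follows from a differential inequality and an integral estimate for $\sum_iq_i^2$. The same choice of moment serves on both sides of the phase transition.

---

# Appendix

## A Algorithms

The pseudocode in [10] draws $Nq_i$ records with replacement and moves the local model after every draw. One record can then change all later gradients in the round. Condition (1) fails, and so does the privacy guarantee.

To see this, work in dimension one with $T=p=C=1$, $m=0$, $\sigma=2$, step size $1$ and initial model $w=0$. Fix a small rational $q$, and then take $\epsilon$ so large that
$$\delta:=e^{-\epsilon/2}<1-e^{-q/2}.$$
For small $q$ and large $\epsilon$, all numerical conditions of Case 1 hold, independently of $N$.

Give the $N$ records of $d$ the gradient $-\min\{1,\max\{w,0\}\}$, and give the extra record of $d'$ the gradient $-1$. Let $N\to\infty$ with $s=qN$ an even integer. (The losses may be flattened beyond $w=s$ to make them bounded below.)

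On $d$ the model never moves, so $U=0$. On $d'$ the extra record occurs among the first $s/2$ draws with probability tending to $1-e^{-q/2}$. Every gradient from then on equals $-1$, so $U\le-s/2$. Thus the probability that the noisy update is at most $-s/4$ tends to $0$ on $d$ and has limit inferior greater than $\delta$ on $d'$. This violates $(\epsilon,\delta)$-DP.

The follow-up paper [11] keeps the model fixed within a round and notes that its analysis assumes probabilistic sampling, as in our Algorithm 1.

**Related work.** Bounding moments of the privacy loss and multiplying them over rounds is the method of Abadi et al. [1]. Their one-round bound expands an integer power binomially, and [10, 11] refine this expansion.

The closest result to Lemma 1 is that of Mironov et al. [8], which builds on Bun et al. [5]. It compares the two directions of the privacy loss by a symmetry theorem, splits an integral, and treats the tail in three cases. For $\sigma\ge4$, and under conditions on the rate and order, it gives the constant $2$ where we have $0.77$. Steinke [9, Theorem 38] gives an analytic amplification bound for general concentrated DP mechanisms. Birrell et al. [3] use Taylor expansion in the sampling rate, and Bok [4] improves their bounds for samples of fixed size.

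Our reduction to one dimension in B.2 follows [1, 8]. The factor $e^{-1}$ in Theorem 1 is a weak form of the conversion in [2, 6]. Bounding moments through a differential inequality is classical in stochastic calculus (see Zakai [12]), and differentiating in the signal-to-noise ratio is familiar from information theory [7]. Our contribution is to apply this technique to the sampled Gaussian mechanism and to derive Theorem 2 from the resulting bound.

## B Differential privacy proofs

### B.1 Definitions and the moment bound

Let $Z$ be standard normal. In this subsection $q\in[0,1]$ is the sampling rate of one round. For $t\ge0$ and real $a$, define

$$L=e^{\sqrt tZ-t/2},\qquad X=1-q+qL,\qquad M_a(t)=\mathbb E X^a .$$

Thus $X$ is the likelihood ratio of $(1-q)\mathcal N(0,1)+q\mathcal N(\sqrt t,1)$ to $\mathcal N(0,1)$. We have $\mathbb EX=1$, $M_a(0)=1$ and $\mathbb EL^a=e^{a(a-1)t/2}$. Since $X$ lies between $1$ and $L$, all its powers are dominated by sums of powers of $L$. This justifies the differentiation and integration by parts below.

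**Lemma 1.** *Let $\sigma\ge1.137$, $1\le\lambda\le\sigma^2$ and $\lambda q\le\sigma^2/100$. For $a\in\{\lambda+1,-\lambda\}$ and $0\le t\le1/\sigma^2$,*
$$\ln M_a(t)\le0.77\,\lambda(\lambda+1)q^2/\sigma^2 .$$

**Proof.** Put $h(x)=(1-q+qx)^a$. For $t>0$, Gaussian integration by parts gives

$$M_a'(t)=\mathbb E\Big[Lh'(L)\Big(\frac Z{2\sqrt t}-\frac12\Big)\Big]=\frac12\,\mathbb E[L^2h''(L)]=\frac{\lambda(\lambda+1)q^2}{2}\,\mathbb E[L^2X^{a-2}], \tag{2}$$

because $a(a-1)=\lambda(\lambda+1)$ for both values of $a$. We claim that

$$\mathbb E[L^2X^{a-2}]\le e^{\beta t}M_a(t),\qquad\text{where }\beta=1+2\sqrt e\,\lambda q. \tag{3}$$

Weighting by $e^{-t}L^2$ shifts $Z$ by $2\sqrt t$, which multiplies $L$ by $e^{2t}$. Hence, for every real $k$,

$$\mathbb E[L^2X^k]=e^t\,\mathbb EY^k,\qquad\text{where }Y=X+q(e^{2t}-1)L\ge X. \tag{4}$$

*Let $a=-\lambda$.* By convexity, $X^{-2}\le1-q+qL^{-2}$. Together with (4), this gives
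$$\mathbb E[L^2X^{-\lambda-2}]\le(1-q)e^t\,\mathbb EY^{-\lambda}+q\,\mathbb EX^{-\lambda}\le e^tM_a(t).$$

*Let $a=\lambda+1$.* Since $\lambda t\le1$, we have $\|L\|_a=e^{\lambda t/2}\le\sqrt e$. Also $\|X\|_a\ge\mathbb EX=1$. Minkowski's inequality therefore gives
$$\|Y\|_a\le\|X\|_a\big(1+\sqrt e\,q(e^{2t}-1)\big).$$
The inequality $(1-t)e^{2t}\le1+t$ shows that $(\lambda-1)(e^{2t}-1)\le\lambda(1-t)(e^{2t}-1)\le2\lambda t$. It follows that
$$\mathbb EY^{\lambda-1}\le\|Y\|_a^{\lambda-1}\le\|X\|_a^{\lambda-1}e^{2\sqrt e\,\lambda qt}\le M_a(t)\,e^{2\sqrt e\,\lambda qt}.$$
With (4), this completes the proof of (3).

By (2) and (3), $(\ln M_a)'\le\frac12\lambda(\lambda+1)q^2e^{\beta t}$. Our hypotheses give $\beta/\sigma^2\le1.137^{-2}+\sqrt e/50<0.807$. The lemma follows from

$$\int_0^{1/\sigma^2}e^{\beta t}\,dt\le\frac1{\sigma^2}\int_0^1e^{0.807x}\,dx<\frac{1.54}{\sigma^2}.\qquad\blacksquare$$

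### B.2 Proof of Theorem 1

Let $d'=d\cup\{\xi\}$ and $a\in\{\lambda+1,-\lambda\}$. For densities $P,P'$ put $I_a(P,P')=\int(P'/P)^aP$. This functional is jointly convex, because $x\mapsto x^a$ is convex.

Fix a round $i$, its history, and the sample $J$ drawn from $d$. With $v=U_i(J\cup\{\xi\})-U_i(J)$, the output distributions on $d$ and $d'$ are, up to a common translation,

$$\mathcal N(0,C^2\sigma^2\mathbf I)\quad\text{and}\quad(1-q_i)\mathcal N(0,C^2\sigma^2\mathbf I)+q_i\,\mathcal N(v,C^2\sigma^2\mathbf I).$$

For this pair, $I_a=M_a(t)$ with rate $q_i$ and $t=\|v\|^2/(C\sigma)^2$. By (1), $t\le1/\sigma^2$, so Lemma 1 applies. By joint convexity, its bound survives averaging over $J$.

Now let $P,P'$ be the laws of the whole transcript on $d,d'$. Given the past, received models have the same law under both, so they cancel from the likelihood ratio. Integrating out the rounds from last to first gives

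$$I_a(P,P')\le e^R,\qquad R=0.77\,\lambda(\lambda+1)Q/\sigma^2 .$$

Put $\ell=\ln(dP'/dP)$. For $x\ge0$ we have $1-e^{-x}\le x\le e^{\lambda x-1}$. Hence every event $S$ satisfies

$$P'(S)-e^\epsilon P(S)\le\mathbb E_{P'}(1-e^{\epsilon-\ell})_+\le e^{-\lambda\epsilon-1}I_{\lambda+1}(P,P')\le e^{R-\lambda\epsilon-1}.$$

The same holds with $P$ and $P'$ exchanged, since $I_{\lambda+1}(P',P)=I_{-\lambda}(P,P')$. $\blacksquare$

### B.3 Proof of Theorem 2

**The value $r_0(\sigma)$.** In [10], $r_0(\sigma)$ is a positive solution of
$$8r_0\Big(\frac1{1-u_0}+\frac{e^3}{(1-u_1)\sigma^3}\Big)e^{3/\sigma^2}=r$$
with $u_0,u_1\in[0,1)$ and $r\le c$. Thus $r_0\le c/8<1/2$. Since $\sigma+e^3/\sigma^2\ge3e/4^{1/3}>5$, also $r_0/\sigma<c/40<1/100$. We use only these two bounds.

**Dependencies among $K$, $T$ and $Q$.** Set

$$u=1+2p,\qquad g=(1+\gamma)^u,\qquad \bar T=\Big(\frac{(1+p)K}{qN}\Big)^{\frac1{1+p}},\qquad\kappa=\Big(\frac K{K^-}\Big)^{\frac u{1+p}}.$$

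Substituting the definitions of $K^-$, $K^+$ and $K^*$ gives, respectively,

$$\kappa=\frac{q^2\bar T^u}{c\epsilon u},\qquad\sigma_2=1.21\,b\sqrt{g\kappa},\qquad K\le K^*\iff q\bar T^p\le\frac{r_0}\sigma(1+\gamma)^p. \tag{5}$$

Comparing $\sum_i(i+m)^p$ with integrals of $x^p$ shows that $T\le\bar T\le T+m+1$. For $K\le K^*$ we therefore have

$$q_i\le q_T=qT^p(1+\gamma)^p\le\frac{gr_0}\sigma,\qquad Q\le q^2\!\int_0^{T+m}\!x^{2p}\,dx+q_T^2\le c\epsilon g\kappa+q_T^2 . \tag{6}$$

(These estimates also hold if a round $i=0$ is included.)

**Lower bound on $\sigma$: part (a).** Take $\lambda=2\ln(1/\delta)/\epsilon$, so that $1\le\lambda\le b^2$. In both cases,

$$\lambda g\le\sigma^2\qquad\text{and}\qquad(\lambda+1)g\kappa\le1.774\,\sigma^2. \tag{7}$$

- In Case 1, $\kappa\le1$ and $\sigma^2\ge\lambda g^2$. Since $(\lambda g-1)(g-1)\ge0$, we get $(\lambda+1)g\le\lambda g^2+1\le\sigma^2+1\le1.774\,\sigma^2$.
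- In Case 2, $\kappa\ge1$ and $\sigma^2\ge1.21^2\lambda g\kappa$ by (5). Thus $(\lambda+1)g\kappa\le2\lambda g\kappa\le1.37\,\sigma^2$.

By (6) and (7), $\lambda\le\sigma^2$ and $\lambda q_i\le r_0\sigma\le\sigma^2/100$, so Theorem 1 applies. Moreover,

$$0.77\,\frac{\lambda(\lambda+1)Q}{\sigma^2}\le0.77\cdot1.774\,c\lambda\epsilon+1.54\,r_0^2\le\frac{\lambda\epsilon}2+1,$$

because $0.77\cdot1.774<1.366<1/(2c)$. Theorem 1 now gives $(\epsilon,e^{-\lambda\epsilon/2})$-DP, and $e^{-\lambda\epsilon/2}=\delta$.

**Aggregated noise: part (b).** The factor $1.21$ is immediate from the definition of $\sigma_2$. By (5), $\bar T\kappa=(1+p)^2K^2/(c\epsilon uN^2)$. The two formulas in (b) therefore become identities when their right sides are multiplied by $(1+\gamma)^{2+3p}\sqrt{T/\bar T}$ and $\sqrt{gT/\bar T}$, respectively. Both factors are $1+O((m+1)/T)$.

**Transition: part (c).** As a function of $p$,

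$$H(p):=\ln\frac{K^-}N=\frac12\ln(c\epsilon)+\ln\frac{\sqrt u}{1+p}+\frac{\ln(c\epsilon u/q^2)}{2u}.$$

At $p^-$ we have $\kappa=1$. With $u^-=1+2p^-$, (5) gives $c\epsilon/q^2\ge(T^-)^{u^-}/u^-\ge T^-$, where the last step uses $T^-\ge3$. Hence, for all $p\ge0$,

$$H'(p)=-\frac p{u(1+p)}-\frac{\ln(c\epsilon u/q^2)-1}{u^2}\le-\frac{\ln T^--1}{u^2}<0 .$$

So $K\le K^-$ exactly when $p\le p^-$. By the definition of $K^+$,

$$H(p^-)-H(p^+)=\frac{(3+4p^+)(1+p^+)}{1+2p^+}\ln\Big(1+\frac m{T^+}\Big)\ge0 .$$

Thus $p^+\ge p^-$, and the mean value theorem gives the stated upper bound. $\blacksquare$

### B.4 The condition on $\epsilon$ cannot be dropped

We show that both cases of Theorem 2(a) fail without a bound on $\epsilon/\ln(1/\delta)$, for any choice of $r_0\in(0,\sigma)$.

Take $\sigma=2$, $p=C=1$, $q=T^{-5/4}$ and $m=\gamma T$ with $\gamma$ fixed. Put $\epsilon=Q/36$ and let $T\to\infty$. Then $\bar T\sim T\sqrt{1+2\gamma}$, so $q\bar T\to0$ and eventually $K\le K^*$. Also

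$$Q\sim\frac{1+3\gamma+3\gamma^2}3\sqrt T,\qquad\kappa\to\frac{36}c\cdot\frac{(1+2\gamma)^{3/2}}{1+3\gamma+3\gamma^2}.$$

For large $\gamma$ we eventually have $K\le K^-$, and for $\gamma=0$ we eventually have $K\ge K^+$. In either case the corresponding noise condition holds with $\delta=e^{-\lambda\epsilon/2}$ for a sufficiently small constant $\lambda>0$. Note that $\delta\to0$.

In dimension one, let all records of $d$ have gradient $0$, and let the extra record of $d'$ have gradient $1$. Write $y_i$ for the outputs and put $W=\sum_iq_iy_i$. On $d$ we have $W\sim\mathcal N(0,4Q)$. On $d'$, $W$ has mean $Q$ and variance at most $5Q$. Apply Definition 1 to the event $W>Q/2$. By Chebyshev's inequality and the Gaussian tail bound, it would require

$$1-20/Q\le e^{Q/36-Q/32}+\delta ,$$

which is false for large $T$.

For $\gamma=0$ and $r_0\le\sigma/100$, the choice $\lambda=1/40$ works. Hence the condition $\epsilon\le2\ln(1/\delta)$ is optimal up to its constant, which cannot be raised to $80$.
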